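# A Short Proof of the Cascade Theorem for Empirical Coordination of Quantum Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natur and Pereg characterized the rates at which three users, connected in cascade by classical links, can simulate a quantum state on average. We give a short, self-contained proof in their setting: a finite memoryless source, finite-dimensional systems, and optional common randomness. As in their converse, the simulated state includes the source register. We also obtain the region when this register is left out.

The direct part uses no random codebook, typical set, or binning. A codebook is chosen to minimize its expected loss plus a price per codeword, and this choice is made twice. The converse takes the messages themselves as auxiliary variables and passes to the limit in a compact convex hull. It closes a gap in the original converse and bounds the auxiliary alphabets.

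**Index Terms.** Quantum information theory, empirical coordination, cascade network, deterministic codes.

## I. Introduction

In many networks, the purpose of communication is to make the users act in a correlated manner. Cuff et al. [3] developed an information theory for this task. In *empirical* coordination, the desired correlation is only required of the time average of the actions. Among other results, they determined the optimal rates for the classical cascade network [3, Th. 5].

Related criteria appear in data compression. Kramer and Savari [4] studied sources of commuting mixed states, using a distortion that is a convex function of the empirical distribution. Soljanin [5] considered classical descriptions of noncommuting states. Raginsky [6] treated general alphabets, measuring the error by a seminorm of the empirical average.

Natur and Pereg [1] introduced empirical coordination of quantum states (see also their review [2]). Their main result concerns the cascade network. Alice observes a source $X^n$ and sends a classical message to Bob, who sends one to Charlie. Each user prepares $n$ quantum systems, and the time average of the joint state should approach a given target. The optimal rates are described by

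$$R_{1\to2}\ge I(X;YZ),\qquad R_{2\to3}\ge I(X;Z),$$

where $Y$ and $Z$ label the states of Bob and Charlie in a decomposition of the target into product states [1, Th. 3].

The direct part in [1] combines common randomness, random codebooks, binning, rate splitting, and typicality decoding. Its central estimate is imported from [3, Lemma 14], and a separate theorem removes the common randomness. Other available tools include the likelihood encoder of Cuff and Song [7] and the Poisson constructions of Li and El Gamal [8] and Liu and Li [9]. These also analyze a random code, from which a fixed code must then be extracted. So does the finite-blocklength analysis of Massicot et al. [10]. The converse in [1] measures the outputs in fixed bases. The resulting bound can be strictly smaller than the claimed rate (Example 1).

Our proof has three steps.

1. *Codebook selection.* Minimize the expected loss plus a price per codeword. Comparison with the empty codebook bounds the size, and comparison with one added codeword bounds the loss. The loss of the best codeword is again a loss function, so a second application yields a cascade code.
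2. *Single-letterization.* At a random time, every code is already a decomposition into product states, labeled by the time and the messages.
3. *Compactness.* Decompositions are described by two nested convex hulls, so an approximate decomposition can be replaced in the limit by an exact one.

These ideas have classical origins. The inequality in the first step is a variant of Shannon's random-coding bound [11], [12, Th. 1], with a weaker remainder term. Its proof is in the tradition of maximal codes [13], [14] and greedy covering [15]. The penalized objective is that of facility location, which Zhang et al. [16] applied to codebook design, and adding one facility is a standard test in local search [17]. Treating the error of an empirical average as a distortion follows [4], [6]. The random time index is standard [3], and convex hulls of posterior distributions go back to [18], [19]. Our contribution is a complete proof of the cascade theorem from these elements that invokes no coding theorem.

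Section II fixes notation, Section III defines the model, and Section IV states the results. Sections V and VI prove the direct and converse parts. Section VII concludes.

## II. Notation

Alphabets are finite, except possibly that of the common randomness, and Hilbert spaces are finite-dimensional. Logarithms are to base 2, and $[N]=\{1,\dots,\lfloor N\rfloor\}$. We write $\Delta(\mathcal H)$ for the density operators on $\mathcal H$ and $\mathcal P(\mathcal X)$ for the probability mass functions (PMFs) on $\mathcal X$. A PMF is identified with the corresponding diagonal state.

We use elementary properties of Shannon entropy and the trace norm, the weak law of large numbers, and Carathéodory's theorem [20, Ths. 17.1 and 17.2]. The last says that, in a real affine space of dimension $D$, every point of the convex hull of a set is a convex combination of at most $D+1$ points of the set. Consequently, the convex hull of a compact set is compact.

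## III. Model Definition

Fix a source distribution $p_X$ and a target state

$$\omega_{XABC}=\sum_{x\in\mathcal X}p_X(x)\,|x\rangle\langle x|\otimes\omega^x_{ABC}.$$

Alice observes an i.i.d. sequence $X^n\sim p_X^n$. All users know a common randomness (CR) element $S$, independent of $X^n$.

**Definition 1.** A $(2^{nR_{1\to2}},2^{nR_{2\to3}},n)$ code operates as follows when $S=s$.

- Alice draws $M_{1\to2}\in[2^{nR_{1\to2}}]$ from a distribution determined by $(X^n,s)$. She prepares $\bigotimes_i\rho_A^{(X_i,s)}$.
- Bob draws $M_{2\to3}\in[2^{nR_{2\to3}}]$ from a distribution determined by $(M_{1\to2},s)$. He prepares $\rho_{B^n}^{(M_{1\to2},M_{2\to3},s)}$.
- Charlie prepares $\rho_{C^n}^{(M_{2\to3},s)}$.

The states of Bob and Charlie may be entangled across time. The average state of the code is

$$\overline\rho_{XABC}(s)=\frac1n\sum_{i=1}^n\mathbb E\Big[|X_i\rangle\langle X_i|\otimes\rho_A^{(X_i,s)}\otimes\rho_{B_i}^{(M_{1\to2},M_{2\to3},s)}\otimes\rho_{C_i}^{(M_{2\to3},s)}\Big],\tag{1}$$

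where the expectation is over the source and the messages, with $s$ fixed.

**Definition 2.** A pair of nonnegative rates $(R_{1\to2},R_{2\to3})$ is *achievable* if, for all $\alpha,\varepsilon,\delta>0$ and all large $n$, some $(2^{n(R_{1\to2}+\alpha)},2^{n(R_{2\to3}+\alpha)},n)$ code satisfies

$$\Pr\Big(\tfrac12\big\|\overline\rho_{XABC}(S)-\omega_{XABC}\big\|_1>\varepsilon\Big)\le\delta.\tag{2}$$

The capacity region $\mathcal C_{\rm Cascade}(\omega)$ is the set of achievable pairs. It is closed, because of the slack $\alpha$.

*Remark 1.* The codes are those of [1, Def. 1], in which Bob does not observe $X^n$. Criterion (2) is the one used in the converse of [1, Sec. VIII-B], although [1, Def. 2] is printed without the register $X$. The formula of [1] needs this register. For instance, let $X$ be a uniform bit, let $B$ be a copy of it, and let $A,C$ be trivial. The formula gives $R_{1\to2}\ge1$, yet Bob can prepare the marginal $\omega_B$ without communication. Theorem 1 covers both criteria.

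## IV. Main Results

### A. Cascade network

A *decomposition* $\sigma$ consists of finite alphabets $\mathcal Y,\mathcal Z$, a PMF $q$ on $\mathcal X\times\mathcal Y\times\mathcal Z$, and states $\sigma_A^x,\sigma_B^y,\sigma_C^z$. It defines

$$\theta^{x,y,z}=|x\rangle\langle x|\otimes\sigma_A^x\otimes\sigma_B^y\otimes\sigma_C^z,\qquad \sigma_{XABC}=\sum_{x,y,z}q(x,y,z)\,\theta^{x,y,z}.\tag{3}$$

Information quantities with subscript $\sigma$ are computed under $q$. Let $\mathscr S(\omega)$ be the set of decompositions with $\sigma_{XABC}=\omega_{XABC}$. These are the extensions denoted by $\mathscr S_{\rm Cascade}(\omega)$ in [1].

**Theorem 1** (cf. [1, Ths. 1 and 3]).

(a) *For every target $\omega_{XABC}$,*

$$\mathcal C_{\rm Cascade}(\omega)=\bigcup_{\sigma\in\mathscr S(\omega)}\Big\{(R_{1\to2},R_{2\to3}):\ R_{1\to2}\ge I(X;YZ)_\sigma,\ \ R_{2\to3}\ge I(X;Z)_\sigma\Big\}.$$

*In particular, no pair is achievable if $\mathscr S(\omega)$ is empty. Every achievable pair can be attained with deterministic messages and without CR.*

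(b) *If $X$ is traced out in (2), the same statements hold with $\mathscr S(\omega)$ replaced by the set of decompositions with $q_X=p_X$ and $\sigma_{ABC}=\omega_{ABC}$.*

The direct part is proved in Section V and the converse in Section VI.

### B. Two-node network and isolated node

In the two-node network, $C$ is trivial and there is no second message. In the isolated node network, $R_{2\to3}=0$. In both, the capacity is the least achievable $R_{1\to2}$ under (2).

**Corollary 2.** *The two-node capacity is the minimum of $I(X;Y)_\sigma$ over $\sigma\in\mathscr S(\omega)$ with $Z$ constant. The isolated node capacity is the minimum of $I(X;Y|Z)_\sigma$ over $\sigma\in\mathscr S(\omega)$ with $Z$ independent of $X$. In either case, coordination is impossible if there is no such $\sigma$.*

*Proof.* If $C$ is trivial, we may merge $Z$ into $Y$ in Theorem 1. For constant $Z$, the code of Section V has a constant second message. If $R_{2\to3}=0$, the theorem forces $I(X;Z)=0$, and then $I(X;YZ)=I(X;Y|Z)$. The minima are attained because the region is closed. ∎

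*Remark 2.* In [1, Cor. 4], the isolated node condition is $\sigma_{AC}=\sigma_A\otimes\sigma_C$. This is not sufficient under (2). It holds when $A,B$ are trivial and $C$ is a copy of a uniform bit $X$, although this target requires $R_{2\to3}\ge1$.

*Example 1.* In the two-node network, let $X$ be a uniform bit, let $A$ be trivial, and let $\omega_B^0=|0\rangle\langle0|$ and $\omega_B^1=|+\rangle\langle+|$. Pure states are extreme points, so $q(x,y)>0$ forces $\sigma_B^y=\omega_B^x$. Thus $Y$ determines $X$, and the capacity is one bit. By the Holevo bound, a measurement of $B$ reveals less than $0.61$ bits about $X$. Hence taking $Y$ to be a measurement outcome, as in [1, Sec. VIII], does not give the converse.

## V. Achievability Analysis

The direct part rests on the following generic lemma.

**Lemma 3.** *Let $(U,V)$ have PMF $p$ on a finite set $\mathcal U\times\mathcal V$, and let $d:\mathcal U\times\mathcal V\to[0,1]$. For all real $T>0$ and $N\ge1$, there is a set $L\subseteq\mathcal V$ with $1\le|L|\le N$ such that*

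$$\mathbb E\min_{v\in L}d(U,v)\ \le\ \mathbb E\,d(U,V)+\Pr\big(p(U|V)>T\,p(U)\big)+\frac TN.\tag{4}$$

### A. Generic scheme: Proof of Lemma 3

Put $d_L(u)=\min_{v\in L}d(u,v)$, with $d_\emptyset\equiv1$. Choose $L\subseteq\mathcal V$ to minimize

$$\mathbb E\,d_L(U)+\frac{|L|}{N}.$$

The empty set has value 1, so $|L|\le N$.

Adding an element $v$ to $L$ lowers $d_L(u)$ by $g(u,v)=\max\{d_L(u)-d(u,v),0\}$ and raises the penalty by at most $1/N$. By minimality,

$$\sum_u p(u)\,g(u,v)\le\frac1N\qquad\text{for every }v.\tag{5}$$

Use $g\le1$ on the pairs with $p(u|v)>Tp(u)$, and $p(u,v)\le Tp(u)p(v)$ on the others. This gives

$$\mathbb E\,d_L(U)-\mathbb E\,d(U,V)\le\mathbb E\,g(U,V)\le\Pr\big(p(U|V)>Tp(U)\big)+T\sum_vp(v)\sum_up(u)\,g(u,v).$$

By (5), the last term is at most $T/N$. If $L$ is empty, replace it by any singleton, which does not increase $d_L$. ∎

### B. Cascade network: Achievability proof for Theorem 1

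Fix $\gamma>0$ and a decomposition $\sigma$ with $q_X=p_X$. Discard the letters $z$ of probability zero, and let $(X^n,Y^n,Z^n)$ be i.i.d. according to $q$. We take the coordination error itself as the loss:

$$d(x^n,y^n,z^n)=\frac12\Big\|\frac1n\sum_{i=1}^n\theta^{x_i,y_i,z_i}-\sigma_{XABC}\Big\|_1\in[0,1].$$

Set

$$T_1=2^{n(I(X;Y|Z)+\gamma)},\qquad T_2=2^{n(I(X;Z)+\gamma)},\qquad N_j=2^{n\gamma}T_j,$$

and define

$$\begin{aligned}
\eta_0&=\mathbb E\,d(X^n,Y^n,Z^n),\\
\eta_1&=\Pr\big(q^n(X^n|Y^n,Z^n)>T_1\,q^n(X^n|Z^n)\big),\\
\eta_2&=\Pr\big(q^n(X^n|Z^n)>T_2\,q^n(X^n)\big).
\end{aligned}$$

All three tend to zero as $n\to\infty$. This follows from the weak law of large numbers for the bounded i.i.d. sequences

$$\theta^{X_i,Y_i,Z_i},\qquad\log\frac{q(X_i|Y_i,Z_i)}{q(X_i|Z_i)},\qquad\log\frac{q(X_i|Z_i)}{q(X_i)},$$

whose means are $\sigma_{XABC}$, $I(X;Y|Z)$, and $I(X;Z)$.

*Classical codebook construction.* For each $z^n$, apply Lemma 3 to the law of $(X^n,Y^n)$ given $Z^n=z^n$, with loss $d(\cdot,\cdot,z^n)$ and parameters $T_1,N_1$. Call the resulting set $L(z^n)\subseteq\mathcal Y^n$, and put

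$$d'(x^n,z^n)=\min_{y^n\in L(z^n)}d(x^n,y^n,z^n).$$

Averaging (4) over $z^n$ gives

$$\mathbb E\,d'(X^n,Z^n)\le\eta_0+\eta_1+2^{-n\gamma}.$$

Next, apply Lemma 3 to $(X^n,Z^n)$, with loss $d'$ and parameters $T_2,N_2$. We obtain $L'\subseteq\mathcal Z^n$ such that

$$\mathbb E\min_{z^n\in L'}\ \min_{y^n\in L(z^n)}d(X^n,y^n,z^n)\le\eta_0+\eta_1+\eta_2+2\cdot2^{-n\gamma}.\tag{6}$$

*Encoding.* Alice prepares $\bigotimes_i\sigma_A^{X_i}$. She finds the first pair $(\hat Y^n,\hat Z^n)$ that attains the minimum in (6) and sends its index to Bob. Bob prepares $\bigotimes_i\sigma_B^{\hat Y_i}$ and sends Charlie the index of $\hat Z^n$ in $L'$. Charlie prepares $\bigotimes_i\sigma_C^{\hat Z_i}$. The numbers of messages on the two links are at most

$$N_1N_2=2^{n(I(X;YZ)+4\gamma)}\qquad\text{and}\qquad N_2=2^{n(I(X;Z)+2\gamma)}.$$

*Error analysis.* The average state is $\overline\rho_{XABC}=\mathbb E\big[\frac1n\sum_i\theta^{X_i,\hat Y_i,\hat Z_i}\big]$. By convexity of the norm and (6),

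$$\tfrac12\big\|\overline\rho_{XABC}-\sigma_{XABC}\big\|_1\le\mathbb E\,d(X^n,\hat Y^n,\hat Z^n)\longrightarrow0.$$

Taking $\gamma=\alpha/4$ proves the direct part of (a). Tracing out $X$ proves the direct part of (b). ∎

## VI. Converse Part Analysis

The auxiliary alphabets in the converse grow with the block length. The next lemma allows us to take a limit nonetheless.

**Lemma 4.** *For fixed $\mathcal X,\mathcal H_A,\mathcal H_B,\mathcal H_C$, the set $\mathcal K$ of triples $\big(\sigma_{XABC},\,I(X;YZ)_\sigma,\,I(X;Z)_\sigma\big)$, over all decompositions $\sigma$, is compact.*

### A. Compactness: Proof of Lemma 4

Define

$$\begin{aligned}
\mathcal K_1&=\operatorname{conv}\big\{(r\otimes\beta,\ H(r)):\ r\in\mathcal P(\mathcal X),\ \beta\in\Delta(\mathcal H_B)\big\},\\
\mathcal K_2&=\operatorname{conv}\big\{(\tau_{XB}\otimes\kappa,\ h,\ H(\tau_X)):\ (\tau_{XB},h)\in\mathcal K_1,\ \kappa\in\Delta(\mathcal H_C)\big\}.
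\end{aligned}$$

Each is the convex hull of a continuous image of a compact set, and hence is compact.

Conditioning on $Z$ and then on $Y$ shows that every decomposition satisfies

$$\big(\sigma_{XBC},\,H(X|YZ),\,H(X|Z)\big)=\sum_zq(z)\,\big(\tau^z_{XB}\otimes\sigma_C^z,\ h_z,\ H(\tau^z_X)\big),\tag{7}$$

where

$$(\tau^z_{XB},h_z)=\sum_yq(y|z)\,\big(q_{X|y,z}\otimes\sigma_B^y,\ H(q_{X|y,z})\big).\tag{8}$$

Thus the triple (7) lies in $\mathcal K_2$.

Conversely, every point of $\mathcal K_2$ is a finite double combination of this form. Its weights and PMFs define $q(z)$, $q(y|z)$, and $q(x|y,z)$. The only difference is that Bob's state may depend on $z$ as well as $y$. Replacing $Y$ by $(Y,Z)$ removes this difference and changes neither entropy. Hence $\mathcal K_2$ is exactly the set of triples (7).

Finally, the states $\sigma_A^x$ can be chosen freely, and

$$\sigma_{XABC}=\sum_x|x\rangle\langle x|\otimes\sigma_A^x\otimes\langle x|\sigma_{XBC}|x\rangle.$$

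Each of the two mutual informations is $H(\sigma_X)$ minus a conditional entropy in (7). Therefore $\mathcal K$ is a continuous image of the compact set $\Delta(\mathcal H_A)^{\mathcal X}\times\mathcal K_2$. ∎

*Remark 3.* Let $d_B=\dim\mathcal H_B$ and $d_C=\dim\mathcal H_C$. The sets $\mathcal K_1$ and $\mathcal K_2$ lie in affine spaces of dimensions $|\mathcal X|d_B^2$ and $|\mathcal X|d_B^2d_C^2+1$. By Carathéodory's theorem, it suffices in Theorem 1 to take

$$|\mathcal Z|\le|\mathcal X|d_B^2d_C^2+2,\qquad|\mathcal Y|\le\big(|\mathcal X|d_B^2+1\big)|\mathcal Z|.$$

### B. Cascade network: Converse proof for Theorem 1

Let $(R_{1\to2},R_{2\to3})$ be achievable, and let $k$ be a positive integer. Apply Definition 2 with $\alpha=\varepsilon=1/k$ and $\delta=1/2$. This gives a code and a value $s$ with

$$\tfrac12\big\|\overline\rho_{XABC}(s)-\omega_{XABC}\big\|_1\le1/k.\tag{9}$$

Run the code with this fixed $s$. Let $J$ be uniform on $[n]$ and independent of the source and messages, and set

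$$X=X_J,\qquad Y=(J,M_{1\to2},M_{2\to3}),\qquad Z=(J,M_{2\to3}).$$

Define

$$\sigma_A^x=\rho_A^{(x,s)},\qquad\sigma_B^{(i,m,m')}=\rho_{B_i}^{(m,m',s)},\qquad\sigma_C^{(i,m')}=\rho_{C_i}^{(m',s)}.$$

This is a decomposition $\sigma^{(k)}$ with $X\sim p_X$. Comparing (1) with (3) shows that $\sigma^{(k)}_{XABC}=\overline\rho_{XABC}(s)$.

Since the source is i.i.d., every function $W$ of the messages satisfies

$$n\,I(X_J;J,W)=H(X^n)-\sum_{i=1}^nH(X_i|W)\le I(X^n;W).$$

Apply this with $W=(M_{1\to2},M_{2\to3})$ and with $W=M_{2\to3}$. Because $M_{2\to3}$ is independent of $X^n$ given $M_{1\to2}$, we obtain

$$\begin{aligned}
I(X;YZ)_{\sigma^{(k)}}&\le\tfrac1nI(X^n;M_{1\to2})\le R_{1\to2}+1/k,\\
I(X;Z)_{\sigma^{(k)}}&\le\tfrac1nI(X^n;M_{2\to3})\le R_{2\to3}+1/k.
\end{aligned}\tag{10}$$

By Lemma 4, the triples of the $\sigma^{(k)}$ converge along a subsequence to the triple of a decomposition $\sigma$. By (9), $\sigma\in\mathscr S(\omega)$, so this set is nonempty. By (10), $I(X;YZ)_\sigma\le R_{1\to2}$ and $I(X;Z)_\sigma\le R_{2\to3}$. This proves the converse of (a).

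For (b), inequality (9) holds with $X$ traced out, so the limit satisfies $\sigma_{ABC}=\omega_{ABC}$. Its $X$-marginal is $p_X$, as is that of every $\sigma^{(k)}$. ∎

## VII. Summary and Discussion

### A. Summary

We proved the cascade theorem of Natur and Pereg from one finite minimization, the law of large numbers, one entropy inequality, and Carathéodory's theorem. The two-node and isolated node capacities follow as special cases. The results of [1] on quantum links concern a different model and are not treated here.

### B. Comparison with random coding

A random cascade codebook contains codewords that share Charlie's component, and a joint analysis must account for this dependence. Here the first application of Lemma 3 absorbs Bob's codebooks into the loss $d'$. The second application then faces an ordinary two-node problem. Alice always selects her best pair, and Bob and Charlie only look up an index, so there are no encoding or decoding failures to analyze.

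The simplification has a quantitative cost. Shannon's random-coding bound has remainder $e^{-N/T}$ where (4) has $T/N$. This does not affect the capacity region. We make no claim that the minimizing codebook can be found efficiently.

### C. Common randomness

No separate argument is needed to show that CR does not enlarge the region. The converse allows arbitrary CR, and the codes of Section V use none.
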